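# Elicitation, Disclosure, and the Cost of a Small Bias in Algorithm-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm and a biased human agent each hold private information about a decision with finitely many actions. A principal commits to a protocol for their interaction, without transfers. We determine her smallest loss to second order in the size $\varepsilon$ of the bias. The signals may be multidimensional and correlated; we assume a smooth positive density on a compact convex support and nondegenerate decision boundaries. There are three findings. (1) If every change in the agent's signal, including an infinitesimal one, changes the best decision rule, the smallest loss over all protocols is $\frac12\varepsilon^2\|\Pi b\|^2+o(\varepsilon^2)$. Here $\Pi$ projects the bias $b$ onto the payoff changes that a change in the agent's signal could produce. This loss is attained by a protocol that uses no knowledge of the bias and leaves the agent the final say: ask for his signal, then recommend the action that would be best if his report were true. (2) The best combination of persuasion and delegation, and the best fully transparent protocol, obey the same formula with larger subspaces. Either can lose an arbitrarily large multiple of the optimum. (3) With several agents whose misreports cannot cancel, taking all reports at face value has an equilibrium that is optimal to the same order among all mechanisms.

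## 1 Introduction

Most decision aids follow the same routine. An algorithm computes a prediction, a human looks at it, and the human decides. The human is there because he knows things the algorithm does not. But his objectives need not be those of the institution, and a decision that departs from the prediction does not show whether information or bias was responsible.

Xu (2024) studies this problem with a binary state, binary actions and binary signals. In that paper's leading example, a social worker screens reports of child maltreatment with the help of a risk score, and investigates less often than the agency would like. The agency may garble the score (persuasion) and may decide some cases itself (delegation). Xu shows that both tools can help, so that requiring maximal accuracy or a human in the loop can be costly.

Three questions remain. Are persuasion and delegation the right tools, or does another form of interaction do better? How much of the cost of a bias is unavoidable? And must the designer first estimate the bias separately from the agent's information, a task that Xu identifies as an important obstacle?

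We answer these questions for small biases in smooth environments. The state space is arbitrary, the action set is finite, and the two signals are correlated vectors. The principal's payoff is $u$ and the agent's is $u+\varepsilon b$. Only cases near a decision boundary matter, and we regard $b$ as a vector in a Hilbert space of functions on these boundaries. Under a nondegeneracy condition (Assumption 1), and for the first row an identification condition (Assumption 2), Theorems 5 and 6 give the following losses, up to $o(\varepsilon^2)$.

| Class of protocols | Smallest loss | Attained by |
|---|---|---|
| All protocols | $\frac12\varepsilon^2\Vert \Pi_{\rm all}b\Vert^2$ | Ask the agent, then recommend |
| Persuasion and delegation | $\frac12\varepsilon^2\Vert \Pi_{\rm af}b\Vert^2$ | Announce the best action for each signal he might have |
| Transparent protocols | $\frac12\varepsilon^2\Vert b\Vert^2$ | Disclose everything |

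The operators are orthogonal projections onto nested subspaces. In each row, the principal pays for the part of the bias that could pass for private information, given what the agent knows when he first moves. None of the three optimal protocols depends on $b$, and none overrules the agent. At this order, the costly restriction is that the algorithm speak before the agent does. Theorem 7 extends the first row to several agents.

This paper builds on the theory of delegation (Holmström, 1984; Alonso and Matouschek, 2008), where Dessein (2002) shows that full delegation does well against a small bias. Kleiner (2026) gives exact optimality conditions for multidimensional delegation. In his model, types and actions have the same dimension. Here the agent in effect chooses a whole rule from data to actions, and his information spans only a few directions in the space of rules. The idea of exploiting a bias that points away from the agent's information appears in Koessler and Martimort (2012), who study two decisions and a scalar state. Battaglini (2002) and Frankel (2016) use directions orthogonal to a known bias. Watson (1996) and Kattwinkel (2020) show that a principal's secret information can discipline reports.

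In persuasion, Kolotilin et al. (2017) and Guo and Shmaya (2019) find no gain from eliciting a scalar type when there are two actions. Candogan and Strack (2023) show that the gain can be large with more actions, and they describe optimal mechanisms for finitely many types and a scalar state. Agarwal, Moehring and Wolitzky (2025) optimize disclosure and automation from measured human responses, with the algorithm moving first. Workflows in which the human answers before seeing the algorithm have been studied empirically (Fogliato et al., 2022; Berger et al., 2026).

To our knowledge, the projection formulas and the second-order optimality of bias-free protocols are new. The proofs use the envelope theorem with integration by parts, as in Rochet and Choné (1998), and boundary expansions of the kind used by Kim and Pollard (1990). The geometry parallels that of efficiency bounds in statistics (Stein, 1956).

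## 2 Problem Setting

A principal (she) and an agent (he) face a finite set of actions $A$. The agent observes $s\in S\subset\mathbb R^d$. The principal's algorithm observes $x\in X\subset\mathbb R^p$. Both sets are compact and convex with nonempty interior.

### 2.1 Signals and Payoffs

The signals have joint density $f>0$ on $S\times X$. Given both signals, action $a$ has expected payoff $u_a(s,x)$ for the principal and $u_a(s,x)+\varepsilon b_a(s,x)$ for the agent. The underlying state enters only through these expectations. The functions $f$, $u=(u_a)$ and $b=(b_a)$ are $C^1$ on a neighborhood of $S\times X$.

For an $\mathbb R^A$-valued function $k$, write $k_{aa'}=k_{a'}-k_a$. The *margin* between two distinct actions is
$$M_{aa'}=\{(s,x)\in S\times X: u_a=u_{a'}=\max u\}.$$

**Assumption 1.** On $M_{aa'}$, both $\nabla_s u_{aa'}$ and $\nabla_x u_{aa'}$ are nonzero. Wherever three distinct actions $a,a',a''$ are optimal, the full gradients $\nabla u_{aa'}$ and $\nabla u_{aa''}$ are linearly independent.

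Thus either party's information can break a tie. **Assumption 1 is maintained throughout.**

Let $a^*(s,x)$ be a measurable choice of first-best action, and let $\alpha^*(s,x)\in\mathbb R^A$ be the corresponding unit vector. If the action is drawn from the lottery $\alpha$, put $\Delta=\alpha-\alpha^*$. Then $u\cdot\Delta\le0$ pointwise, and the principal's *loss* is
$$L=-\mathbb E[u\cdot\Delta].$$

### 2.2 Protocols

A *protocol* is any exchange of messages between the algorithm and the agent that ends in an action. It may be random and have many rounds. The principal commits to it, and the agent plays a best response. Message spaces are standard Borel and strategies are measurable.

Let $m$ be the algorithm's opening message, which may be constant, and let $\alpha(s,x,m)$ be the resulting lottery. Let $\lambda(dx,dm)$ be Lebesgue measure on $X$ combined with the law of $m$ given $x$. After seeing $m$, type $s$ has a belief proportional to $f(s,x)\lambda(dx\mid m)$. He can imitate any other type. Hence, for almost every $(s,m)$ and every $r\in S$,
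$$\int f(s,x)\,(u+\varepsilon b)(s,x)\cdot[\alpha(s,x,m)-\alpha(r,x,m)]\,\lambda(dx\mid m)\ge0. \tag{1}$$

A protocol is *algorithm-first* if $x$ is not used after the opening message, so that $\alpha=\alpha(s,m)$. The message may contain any garbling of $x$ and any set of permitted actions or lotteries. This class contains every combination of persuasion and delegation in the sense of Xu (2024). An algorithm-first protocol is *transparent* if $m$ reveals $x$.

We write $L_{\rm all}(\varepsilon)\le L_{\rm af}(\varepsilon)\le L_{\rm tr}(\varepsilon)$ for the infimum of the loss over all protocols, algorithm-first protocols and transparent protocols.

### 2.3 Measuring the Bias

Let $H^j$ denote $j$-dimensional Hausdorff measure. On $M_{aa'}$ define the finite measure
$$d\omega_{aa'}=\frac{f\,dH^{d+p-1}}{|\nabla u_{aa'}|}
=\frac{f\,H^{p-1}(dx)}{|\nabla_xu_{aa'}|}\,ds
=\frac{f\,H^{d-1}(ds)}{|\nabla_su_{aa'}|}\,dx. \tag{2}$$
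The equalities follow from the coarea formula. Call a marginal point *regular* if it is interior to $S\times X$ and exactly two actions are optimal there. By (2) and Assumption 1, $\omega$-almost every marginal point is regular.

Let $\mathcal H=\bigoplus L^2(\omega_{aa'})$, with one summand for each unordered pair of actions. An $\mathbb R^A$-valued function defines an element of $\mathcal H$ through its differences, and
$$\langle k,\psi\rangle=\sum_{\{a,a'\}}\int k_{aa'}\,\psi_{aa'}\,d\omega_{aa'}.$$
Holding $s$ or $x$ fixed in (2) gives slice measures and inner products $\langle\cdot,\cdot\rangle_s$ and $\langle\cdot,\cdot\rangle_x$. They satisfy $\langle k,\psi\rangle=\int\langle k,\psi\rangle_s\,ds=\int\langle k,\psi\rangle_x\,dx$.

Moving the agent's signal by $\varepsilon\xi$ changes payoffs by about $\varepsilon\,\xi\cdot\nabla_su$. A bias of this form therefore acts like a change in his information. Define the *plan*
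$$y(x)=\alpha^*(\cdot,x)\in L^1(S;\mathbb R^A),$$
which lists the best action for each signal the agent might have. Taking closures in $\mathcal H$ over bounded Borel vector fields $\xi$, let
$$T_{\rm all}=\overline{\{\xi(s)\cdot\nabla_su\}}\ \subseteq\ T_{\rm af}=\overline{\{\xi(s,y(x))\cdot\nabla_su\}}\ \subseteq\ \mathcal H.$$
Let $\Pi_{\rm all}$ and $\Pi_{\rm af}$ be the orthogonal projections onto these subspaces.

The first projection is a least-squares regression for each $s$. Put $J_{jj'}(s)=\langle\partial_{s_j}u,\partial_{s_{j'}}u\rangle_s$ and $g_j(s)=\langle\partial_{s_j}u,b\rangle_s$. With $J^+$ the pseudoinverse,
$$\|\Pi_{\rm all}b\|^2=\int_S g(s)^\top J(s)^+g(s)\,ds. \tag{3}$$
An explicit formula for $\Pi_{\rm af}$ is derived in (8).

### 2.4 Design Choices

**Small bias.** We fix the environment and let $\varepsilon\downarrow0$. This describes a professional who agrees with his institution on clear cases and departs from it on close ones. The shape of the bias is unrestricted.

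**Continuous signals.** Xu's agent has a binary signal, and Xu's results concern biases of any size. Our results concern a different regime and do not contradict them.

**What the principal knows.** The lower bounds allow her to know $f$, $u$, $b$ and $\varepsilon$. The protocols that attain them use only the first-best rule $a^*$.

## 3 The Unavoidable Cost of Misalignment

We first record how decisions respond to small changes in payoffs. Write $I_s[\phi]=\int\phi f\,dx$ and $I_x[\phi]=\int\phi f\,ds$. The letter $C$ denotes constants that do not depend on $\varepsilon$.

**Lemma 1 (Expansion at the margin).** *The following statements hold, and they also hold with the roles of $s$ and $x$ exchanged.*

*(i) For every $s$ and $t>0$, the set of $x$ at which two distinct actions are within $t$ of $\max u$ has Lebesgue measure at most $Ct$. The slice of $\omega$ at $s$ has mass at most $C$. The constant does not depend on $s$ or $t$.*

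*(ii) Let $s$ lie outside a fixed null set. Let $t_n\to0$ with $t_n>0$, and let $k_n\to k$ uniformly in $x$, with $k$ continuous. Let $\alpha_n$ select an action maximizing $u+t_nk_n$, and put $\Delta_n=\alpha_n-\alpha^*$. Then, for every $\psi$ continuous in $x$,*
$$I_s[\psi\cdot\Delta_n]=t_n\langle\psi,k\rangle_s+o(t_n),\qquad -I_s[u\cdot\Delta_n]=\tfrac12t_n^2\|k\|_s^2+o(t_n^2).$$

The proof is a change of variables and is given in Appendix A.

We use two consequences. First, let $G(k)=\max_a(u+k)_a-(u+k)\cdot\alpha^*$, so that $(u+k)\cdot\Delta\le G(k)$ for every lottery. If $k$ is bounded and continuous in the variable of integration, then
$$I_\bullet[G(tk)]=\tfrac12t^2\|k\|_\bullet^2+o(t^2),\qquad 0\le I_\bullet[G(tk)]\le Ct^2, \tag{4}$$
where $\bullet$ is almost any $s$ or almost any $x$. For uniformly bounded $k_n$ and $\psi$, part (i) gives uniform bounds on all these expressions. The expansions can therefore be integrated over the fixed variable by dominated convergence.

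Second, outside the set in (i), every mistake costs at least $t$. Hence $\mathbb E|\Delta|\le Ct+2L/t$ for every $t>0$, and so
$$\mathbb E|\Delta|\le C\sqrt L. \tag{5}$$

The next lemma is the source of all our lower bounds. A *test field* is a smooth vector field with compact support in the interior of $S$.

**Lemma 2 (Incentive inequality).** *Fix test fields $\xi^1,\dots,\xi^N$ and put $k^l=\xi^l\cdot\nabla_su$. Along a sequence $\varepsilon\to0$, take protocols with $L=O(\varepsilon^2)$. For each protocol, take any measurable index $l(m)\in\{1,\dots,N\}$. Then*
$$\mathbb E[k^{l(m)}\cdot\Delta]=\varepsilon\int\langle b,k^{l(m)}\rangle_x\,d\lambda+o(\varepsilon), \tag{6}$$
$$L\ge\varepsilon^2\int\Big(\langle b,k^{l(m)}\rangle_x-\tfrac12\|k^{l(m)}\|_x^2\Big)d\lambda-o(\varepsilon^2). \tag{7}$$

*Proof.* Let $v=f(u+\varepsilon b)$. Fix $m$ and write $\xi=\xi^{l(m)}$ and $k=k^{l(m)}$. The function
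$$U(s)=\sup_r\int v(s,x)\cdot\alpha(r,x,m)\,\lambda(dx\mid m)$$
is Lipschitz. By (1), the supremum is attained at $r=s$ for almost every $s$. At interior points where this holds and $U$ is differentiable, $\nabla U=\int\nabla_sv\cdot\alpha(s,x,m)\,\lambda(dx\mid m)$. Since $\int_S\operatorname{div}(\xi U)\,ds=0$, we obtain
$$\iint\operatorname{div}_s(\xi v)\cdot\alpha\;ds\,\lambda(dx\mid m)=0,$$
where the divergence is taken separately for each action.

Let $\alpha^\varepsilon(s,x)$ select the agent's favorite action given both signals, and put $\Delta^\varepsilon=\alpha^\varepsilon-\alpha^*$. The same argument, applied to $\max_av_a(\cdot,x)$ for each $x$, shows that $\alpha^\varepsilon$ satisfies the same identity. Subtract the two identities and integrate over $m$. This gives
$$\mathbb E\big[(k+\phi u+\varepsilon\chi)\cdot(\Delta-\Delta^\varepsilon)\big]=0,\qquad \phi=\frac{\operatorname{div}_s(\xi f)}f,\quad\chi=\frac{\operatorname{div}_s(\xi fb)}f.$$

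Both $\phi$ and $\chi$ are bounded. Because $u\cdot\Delta$ has constant sign, $|\mathbb E[\phi u\cdot\Delta]|\le CL=O(\varepsilon^2)$. By (5), $\varepsilon\,\mathbb E[\chi\cdot\Delta]=O(\varepsilon^2)$. The same bounds hold for $\Delta^\varepsilon$, whose loss is $O(\varepsilon^2)$ by Lemma 1. Thus
$$\mathbb E[k\cdot\Delta]=\mathbb E[k\cdot\Delta^\varepsilon]+O(\varepsilon^2).$$
Lemma 1(ii), with $x$ fixed, now gives (6). The error is uniform over the choice of $l(m)$ because there are finitely many fields.

Finally,
$$L=\varepsilon\,\mathbb E[k\cdot\Delta]-\mathbb E[(u+\varepsilon k)\cdot\Delta]\ge\varepsilon\,\mathbb E[k\cdot\Delta]-\mathbb E[G(\varepsilon k)].$$
Substituting (4) and (6) gives (7). ∎

**Proposition 3 (Lower bound for all protocols).** *We have $\liminf_{\varepsilon\to0}L_{\rm all}(\varepsilon)/\varepsilon^2\ge\frac12\|\Pi_{\rm all}b\|^2$.*

*Proof.* It suffices to consider sequences of protocols with $L=O(\varepsilon^2)$. By (7) with $N=1$, the lower limit is at least $\langle b,k\rangle-\frac12\|k\|^2$ whenever $k=\xi\cdot\nabla_su$ for a test field $\xi$. Such $k$ are dense in $T_{\rm all}$, since test fields are dense in $L^2$ of any finite Borel measure on the interior of $S$. The supremum of this expression over $T_{\rm all}$ is $\frac12\|\Pi_{\rm all}b\|^2$. ∎

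Equation (6) explains the bound. In each direction in which the agent could misreport, a protocol with a small loss must shift decisions as much as the agent would if he had full information and full authority.

## 4 Value of Asking First

The *ask-first protocol* has three steps:

1. The agent reports $r\in S$.
2. The algorithm recommends $a^*(r,x)$ and reveals nothing else.
3. The agent takes any action he likes.

A pure strategy for type $s$ is a report $r$ together with a map $\gamma:A\to A$ from recommendations to actions. The agent may thus both misreport and disobey. We need his signal to have no redundant parts.

**Assumption 2.** For almost every $s$ at which the slice of $\omega$ is nonzero, $J(s)$ is nonsingular, and there are no $r\ne s$ and $\gamma:A\to A$ with $\gamma(a^*(r,x))=a^*(s,x)$ for almost every $x$.

Section 7 gives examples. It is easier to bound the agent's gain than the principal's loss, and the following lemma connects the two.

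**Lemma 4 (From gain to loss).** *Fix a protocol that does not depend on $\varepsilon$ and in which the agent can bring about $\alpha^*$. Let $\Gamma(\varepsilon)$ be his maximum of $\mathbb E[(u+\varepsilon b)\cdot\Delta]$. Let $L(\varepsilon)$ be the loss under any choice of best responses. If*
$$\limsup_{\varepsilon\to0}\Gamma(\varepsilon)/\varepsilon^2\le c/2\le\liminf_{\varepsilon\to0} L(\varepsilon)/\varepsilon^2,$$
*then $L(\varepsilon)=c\varepsilon^2/2+o(\varepsilon^2)$.*

*Proof.* The function $\Gamma$ is convex, and $0\le\Gamma(\varepsilon)\le C\varepsilon^2$ by (4). At a best response, $B(\varepsilon)=\mathbb E[b\cdot\Delta]$ is a subgradient of $\Gamma$, and $L=\varepsilon B-\Gamma$. Hence $(\Gamma(t)/t)'=L(t)/t^2$ almost everywhere, and
$$\Gamma(\varepsilon)=\varepsilon\int_0^\varepsilon L(t)\,t^{-2}\,dt.$$
The two hypotheses therefore give $\Gamma(\varepsilon)=c\varepsilon^2/2+o(\varepsilon^2)$. For fixed $\theta\in(0,1)$, convexity gives
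$$\frac{\Gamma(\varepsilon)-\Gamma((1-\theta)\varepsilon)}{\theta\varepsilon}\le B(\varepsilon)\le\frac{\Gamma((1+\theta)\varepsilon)-\Gamma(\varepsilon)}{\theta\varepsilon}.$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $\theta\to0$. We get $B=c\varepsilon+o(\varepsilon)$, and the claim follows. ∎

**Theorem 5 (Asking first is optimal to second order).** *Under Assumptions 1 and 2,*
$$L_{\rm all}(\varepsilon)=\tfrac12\varepsilon^2\|\Pi_{\rm all}b\|^2+o(\varepsilon^2).$$
*For every bias $b$, the ask-first protocol attains this expansion, whichever best response the agent chooses.*

*Proof.* By Proposition 3 and Lemma 4, it suffices to show that $\limsup\Gamma(\varepsilon)/\varepsilon^2\le\frac12\|\Pi_{\rm all}b\|^2$ for this protocol. Write $\Gamma=\int\Gamma_s\,ds$, where
$$\Gamma_s(\varepsilon)=\max_{r,\gamma}I_s[(u+\varepsilon b)\cdot\Delta].$$
By Lemma 1(i), the rules $a^*(r,\cdot)$ and $a^*(r',\cdot)$ differ on a set of measure at most $C|r-r'|$. Payoffs are therefore continuous in $r$, and the maximum exists. Also,
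$$0\le\Gamma_s(\varepsilon)\le I_s[G(\varepsilon b)]\le C\varepsilon^2.$$
By (3) and the reverse Fatou lemma, we need only show that $\limsup\Gamma_s(\varepsilon)/\varepsilon^2\le\frac12g^\top J^+g$ for almost every $s$. If the slice of $\omega$ at $s$ is zero, this follows from (4). Otherwise, fix an $s$ at which Lemma 1(ii) and Assumption 2 apply and almost every point of the slice is regular.

*Reports are close to the truth.* Take $\varepsilon_n\to0$ along which the upper limit is attained, and take optimal strategies $(r_n,\gamma_n)$. Passing to a subsequence, assume $\gamma_n=\gamma$ and $r_n\to r$. Since $\Gamma_s\ge0$, we have $-I_s[u\cdot\Delta]\le C\varepsilon_n$. In the limit, $\gamma(a^*(r,x))=a^*(s,x)$ for almost every $x$. Assumption 2 gives $r=s$. Consequently, $\gamma$ fixes every action in the set $A_s$ of actions that are first-best at $s$ with positive probability.

*The payoff from obeying.* Let $t_n=|r_n-s|+\varepsilon_n$. Along a further subsequence, $(r_n-s)/t_n\to\xi$ and $\varepsilon_n/t_n\to e$, with $|\xi|+e=1$. Then $u(r_n,\cdot)=u(s,\cdot)+t_nk_n$, where $k_n\to k=\xi\cdot\nabla_su(s,\cdot)$ uniformly. By Lemma 1(ii), reporting $r_n$ and obeying yields
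$$t_n^2\big(e\langle b,k\rangle_s-\tfrac12\|k\|_s^2\big)+o(t_n^2).$$

*The gain from disobeying.* The agent disobeys only recommendations outside $A_s$. Let $\psi$ be the indicator vector of $A\setminus A_s$. At a regular point, both tied actions belong to $A_s$, so $\langle\psi,k\rangle_s=0$. By Lemma 1(ii), recommendations outside $A_s$ have probability $o(t_n)$. Every recommendation is within $Ct_n$ of the agent's best payoff at $(s,x)$. Disobedience therefore adds at most $o(t_n^2)$, and
$$0\le\Gamma_s(\varepsilon_n)\le t_n^2\big(e\,g^\top\xi-\tfrac12\xi^\top J\xi\big)+o(t_n^2).$$

If $e=0$, then $|\xi|=1$ and the right side is eventually negative, because $J$ is positive definite. Hence $e>0$, and
$$\lim_n\frac{\Gamma_s(\varepsilon_n)}{\varepsilon_n^2}\le g^\top(\xi/e)-\tfrac12(\xi/e)^\top J(\xi/e)\le\tfrac12g^\top J^{-1}g.\qquad∎$$

Intuitively, an agent who has seen the data can adjust his behavior case by case. An agent who reports first must choose one misreport for all the cases he might be facing. He picks the misreport that best approximates his bias, so he carries out the regression (3) himself. This is why the principal does not need to know $b$.

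## 5 Value of Persuasion and Delegation

We now require the algorithm to move first. The *plan protocol* announces $y(x)$ and lets the agent choose any action. With two actions and payoffs monotone in a scalar $s$, this amounts to announcing a recommended cutoff for $s$. This section does not use Assumption 2.

**Theorem 6 (Algorithm-first and transparent protocols).** *Under Assumption 1,*
$$L_{\rm af}(\varepsilon)=\tfrac12\varepsilon^2\|\Pi_{\rm af}b\|^2+o(\varepsilon^2),\qquad L_{\rm tr}(\varepsilon)=\tfrac12\varepsilon^2\|b\|^2+o(\varepsilon^2).$$
*The plan protocol attains the first expansion. Disclosing $x$ and always delegating attains the second.*

*Proof.* *Lower bound for algorithm-first protocols.* Call $k$ *simple* if $k=\xi^{l_0(y(x))}(s)\cdot\nabla_su$ for finitely many test fields and a Borel index $l_0$. Finite sums of products of test fields in $s$ and indicators in $y$ are dense in $L^2$ of the $(s,y)$-marginal of $\omega$. Hence simple functions are dense in $T_{\rm af}$.

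Fix a simple $k$, a number $\eta>0$, and a sequence of algorithm-first protocols with $L=O(\varepsilon^2)$. Choose compact sets $K_l\subseteq\{y:l_0(y)=l\}$ such that $y(x)\in\bigcup_lK_l$ outside a set of $x$ of measure at most $\eta$. These sets are at positive distance from one another.

Because the protocol is algorithm-first, $\alpha(\cdot,m)$ is an element of $L^1(S;\mathbb R^A)$. Let $l(m)$ be the index of the set $K_l$ nearest to it. By (5),
$$\int\|\alpha(\cdot,m)-y(x)\|_{L^1}\,d\lambda\le C\sqrt L\to0.$$
So $l(m)=l_0(y(x))$ outside a set of $\lambda$-measure at most $\eta+o(1)$. The integrand in (7) is bounded by Lemma 1(i). Therefore
$$\liminf L/\varepsilon^2\ge\langle b,k\rangle-\tfrac12\|k\|^2-C\eta.$$
Let $\eta\to0$, and then let $k\to\Pi_{\rm af}b$.

*A formula for the projection.* Disintegrate Lebesgue measure on $X$ as $\nu(dy)\nu_y(dx)$ along the map $y(x)$, which is continuous by Lemma 1(i). For a bounded Borel function $\psi$ that is continuous in $s$, put
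$$\bar\psi(s,y)=\mathbb E[\psi\mid s,y]=\frac{\int\psi f\,d\nu_y}{\int f\,d\nu_y}.$$
This function is also bounded and continuous in $s$.

Let $N_{aa'}(y)$ be the set of interior $s$ such that, in every small neighborhood of $s$, the actions that $y$ uses with positive measure are exactly $a$ and $a'$. These sets are disjoint for different pairs. If $y(x)=y$, the slice of $M_{aa'}$ at $x$ contains $N_{aa'}(y)$ by continuity. Conversely, every regular point of that slice lies in $N_{aa'}(y)$. Writing $\rho=|\nabla_su_{aa'}|$, we obtain from (2) that
$$d\omega_{aa'}=(f/\rho)\;\nu_y(dx)\;H^{d-1}|_{N_{aa'}(y)}(ds)\;\nu(dy).$$

Near a regular point, the plan is determined by the sign of $u_{aa'}(\cdot,x)$. The direction of $\nabla_su_{aa'}$ there is the oriented normal to the plan's boundary, so it depends only on $(s,y)$. On $M_{aa'}$, the elements of $T_{\rm af}$ are thus the square-integrable functions of the form $c(s,y)\rho$. Minimizing $\int(\psi_{aa'}-c\rho)^2(f/\rho)\,d\nu_y$ over $c$ gives
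$$(\Pi_{\rm af}\psi)_{aa'}=\rho\,\bar\psi_{aa'}/\bar\rho. \tag{8}$$
On the margin, $\rho$ is bounded above and away from zero. It follows that $\|\bar\psi\|\le C\|\Pi_{\rm af}\psi\|$, with $C$ independent of $\psi$.

*Upper bound for the plan protocol.* Take a simple $k$, and put $\psi=b-k$ and $b'=k+\bar\psi$. In the plan protocol, both $\alpha$ and $\alpha^*$ are almost surely functions of $(s,y)$. Hence the agent can bring about $\alpha^*$, and $\mathbb E[b\cdot\Delta]=\mathbb E[b'\cdot\Delta]$ for every strategy. By (4),
$$\Gamma(\varepsilon)\le\mathbb E[G(\varepsilon b')]=\tfrac12\varepsilon^2\|b'\|^2+o(\varepsilon^2).$$
Moreover, $\|b'\|\le\|k\|+C\|\Pi_{\rm af}b-k\|$. Let $k\to\Pi_{\rm af}b$ and apply Lemma 4.

*Transparent protocols.* Here the index in Lemma 2 may be any Borel function of $x$. The functions $\xi^{l(x)}(s)\cdot\nabla_su$ are dense in $\mathcal H$, because $\nabla_su_{aa'}\ne0$ and distinct margins overlap only on $\omega$-null sets. So (7) gives the lower bound. Under full disclosure and delegation, the outcome is $\alpha^\varepsilon$, whose loss is $\frac12\varepsilon^2\|b\|^2+o(\varepsilon^2)$ by Lemma 1. ∎

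An algorithm that speaks first does not know which type it is addressing. To be nearly efficient, it must tell every type what to do, and so it reveals the whole plan. Withholding everything else secures the full second-order value of persuasion. Slanting the message and automating selected cases add nothing at this order.

## 6 Several Agents

Suppose now that $s=(s_1,\dots,s_n)\in S_1\times\dots\times S_n$. Agent $i$ observes $s_i$ and has payoff $u+\varepsilon b^i$, with $b^i$ of class $C^1$. Let $T_i$ be the closure of $\{\xi_i(s_i)\cdot\nabla_{s_i}u\}$ in $\mathcal H$, and let $\Pi_i$ be the projection onto it. Define
$$c^*=\inf\{\|h\|^2: h\in\mathcal H,\ \Pi_ih=\Pi_ib^i\text{ for all }i\},$$
with $\inf\emptyset=\infty$. For $n=1$, this is $\|\Pi_{\rm all}b\|^2$.

The *face-value mechanism* collects simultaneous reports $r=(r_1,\dots,r_n)$ and implements $a^*(r,x)$. The next assumption says that the agents' misreports cannot cancel one another.

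**Assumption 3.** There is $c>0$ such that, for every profile of mixed reporting strategies, the loss of the face-value mechanism is at least $c\,\mathbb E|r-s|^2$.

For example, take two actions with $u_{01}=x_0+\sum_is_ix_i$. Let $s_i\in[-1,1]$, $x_i\in[1,2]$ and $x_0\in[-2n,2n]$ be independent and uniform. The loss is $\mathbb E[(\sum_i(r_i-s_i)x_i)^2]/(8n)$, so the assumption holds.

**Theorem 7 (Several agents).**

*(a) Under Assumption 1, every family of mechanisms and Bayesian equilibria satisfies $\liminf_{\varepsilon\to0} L/\varepsilon^2\ge c^*/2$.*

*(b) Under Assumptions 1 and 3, $c^*$ is finite. For all small $\varepsilon$, the face-value mechanism has a mixed Bayesian equilibrium with $L=c^*\varepsilon^2/2+o(\varepsilon^2)$.*

*Proof.* We first show that
$$c^*=\sup_{k^i\in T_i}\Big(2\sum_i\langle b^i,k^i\rangle-\Big\|\sum_ik^i\Big\|^2\Big). \tag{9}$$
Put $k=\sum_ik^i$. For any feasible $h$, the expression equals $2\langle h,k\rangle-\|k\|^2\le\|h\|^2$. Conversely, suppose the supremum is $c'<\infty$. Scaling gives $|\sum_i\langle b^i,k^i\rangle|\le\sqrt{c'}\,\|k\|$. The Riesz representation theorem then provides a feasible $h$ with $\|h\|^2\le c'$.

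(a) Assume $L=O(\varepsilon^2)$, and take $k^i=\xi_i\cdot\nabla_{s_i}u$ for test fields $\xi_i$ on $S_i$. Apply the envelope argument of Lemma 2 to agent $i$, integrating over $(s_{-i},x)$ and comparing with his favorite action. It gives $\mathbb E[k^i\cdot\Delta]=\varepsilon\langle b^i,k^i\rangle+o(\varepsilon)$. Now combine $L\ge\varepsilon\,\mathbb E[k\cdot\Delta]-\mathbb E[G(\varepsilon k)]$ with (4) and (9).

(b) Apply Assumption 3 to the reports $r_i=s_i+t\xi_i(s_i)$ and let $t\to0$. By Lemma 1, $\frac12\|\sum_ik^i\|^2\ge c\sum_i\mathbb E|\xi_i|^2$. Since $|\langle b^i,k^i\rangle|\le C\,\mathbb E|\xi_i|$, the supremum in (9) is finite.

*Payoff estimates.* Define the continuous functions
$$V(s,r)=\mathbb E[u\cdot(\alpha^*(s,x)-\alpha^*(r,x))\mid s],\qquad B^i(s,r)=\mathbb E[b^i\cdot(\alpha^*(r,x)-\alpha^*(s,x))\mid s].$$
Agent $i$ maximizes the expectation of $\varepsilon B^i-V$. The rules for $r$ and $r'$ differ with probability at most $C|r-r'|$, and $a^*(r,x)$ is within $C|r-s|$ of optimal at $s$. Hence
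$$|B^i(s,r)-B^i(s,r')|\le C|r-r'|,$$
$$|V(s,r)-V(s,r')|\le C|r-r'|\,(|r-s|+|r'-s|).$$

Let $\delta=r-s$, and consider the second difference
$$D=V(s,r)-V(s,(s_i,r_{-i}))-V(s,(r_i,s_{-i}))+V(s,s).$$
Pairing its terms in the two possible ways bounds $|D|$ by both $C|\delta_i||\delta|$ and $C|\delta_{-i}||\delta|$. Thus $|D|\le C|\delta_i||\delta_{-i}|$.

Next, apply Assumption 3 to the profile in which types near $s_i$ report $r_i$ and all other types are truthful. Shrinking the neighborhood gives
$$\mathbb E[V(s,(r_i,s_{-i}))\mid s_i]\ge c\,|r_i-s_i|^2.$$

*An auxiliary game.* Fix $K\ge1$ with $K^2>c^*/(2c)$. Add a referee who chooses $\kappa\in[0,\Lambda]$ and receives $\kappa(|\delta|^2-K^2\varepsilon^2)$. Charge agent $i$ the penalty $\kappa|\delta_i|^2$.

A Bayesian game has a mixed equilibrium if its type and action spaces are compact metric, its payoffs are continuous, and the joint law of types is absolutely continuous with respect to the product of its marginals (Milgrom and Weber, 1985, Theorem 1). Take such an equilibrium. Payoffs are linear in $\kappa$, so we may replace the referee's mixture by its mean.

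Let $\sigma^2=\mathbb E|\delta|^2$. Since $f$ is bounded above and away from zero, $\mathbb E[|\delta_{-i}|\mid s_i]\le C\sigma$. Each agent weakly prefers his report to the truth, so the estimates above give $(c+\kappa)|\delta_i|^2\le C|\delta_i|(\varepsilon+\sigma)$. Therefore, almost surely,
$$|\delta|\le C_1\frac{\varepsilon+\sigma}{c+\kappa}, \tag{10}$$
where $C_1$ does not depend on $\Lambda$ or $K$. Set $\Lambda=2C_1$. If $\sigma>K\varepsilon$, the referee chooses $\Lambda$, and (10) gives $\sigma\le\varepsilon$, a contradiction. Hence $\sigma\le K\varepsilon$, and $\delta/\varepsilon$ is uniformly bounded by (10).

*The penalty is zero.* Represent the mixed strategies by independent random seeds, and let $\mathbb E'$ average over the seeds. For almost every seed, $h^i=(\delta_i/\varepsilon)\cdot\nabla_{s_i}u$ belongs to $T_i$. Let $h=\sum_ih^i$.

Lemma 1(ii) holds along every convergent sequence of directions, so its expansions are uniform over bounded $\delta/\varepsilon$. By dominated convergence,
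$$L=\tfrac12\varepsilon^2\,\mathbb E'\|h\|^2+o(\varepsilon^2),\qquad \mathbb E[B^i]=\varepsilon\,\mathbb E'\langle b^i,h\rangle+o(\varepsilon).$$
For $\theta\in(0,1)$, agent $i$ could replace $\delta_i$ by $(1-\theta)\delta_i$. This is feasible by convexity and does not raise his penalty. The same expansions apply after the deviation, with $h-\theta h^i$ in place of $h$. Since the deviation is unprofitable,
$$\mathbb E'\langle h-b^i,h^i\rangle\le C\theta+o(1).$$
Sum over $i$, and let $\theta\to0$ after $\varepsilon\to0$. This gives $\mathbb E'\|h\|^2\le\mathbb E'\sum_i\langle b^i,h^i\rangle+o(1)$. By (9),
$$\mathbb E'\|h\|^2\le\mathbb E'\Big[2\sum_i\langle b^i,h^i\rangle-\|h\|^2\Big]+o(1)\le c^*+o(1).$$

Assumption 3 now gives $c\sigma^2\le L\le(c^*/2+o(1))\varepsilon^2<cK^2\varepsilon^2$ for small $\varepsilon$. The referee therefore chooses $\kappa=0$, and the agents' strategies form an equilibrium of the original game. Part (a) supplies the matching lower bound. ∎

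Part (a) also identifies teams whose biases are unusually costly. Suppose $u_{01}=x+s_1+s_2$, the margin has positive measure, and $b^1_{01}$ and $b^2_{01}$ are different constants. Then $k^1=\partial_{s_1}u$ and $k^2=-\partial_{s_2}u$ sum to zero in $\mathcal H$, and scaling them in (9) gives $c^*=\infty$. No mechanism has a loss of order $\varepsilon^2$, because each agent wants to undo the other's distortion. This is the force studied by Li, Rosen and Suen (2001).

## 7 The Price of Policy Restrictions

We return to a single agent. Say that a protocol keeps the *human in the loop* if it ends with the agent choosing freely from $A$.

**Corollary 8.** *Under Assumptions 1 and 2, the following hold up to $o(\varepsilon^2)$.*

1. *Keeping the human in the loop costs nothing in any of the three classes.*
2. *Restricting the principal to algorithm-first protocols costs $\frac12\varepsilon^2\|\Pi_{\rm af}b-\Pi_{\rm all}b\|^2$.*
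3. *Requiring transparency costs a further $\frac12\varepsilon^2\|b-\Pi_{\rm af}b\|^2$.*
4. *If the agent privately draws his bias from a finite set, independently of the signals, then observing it is worth nothing to the principal in any of the three classes.*

*Proof.* The three protocols in Theorems 5 and 6 keep the human in the loop, which gives part 1. Parts 2 and 3 follow from the Pythagorean theorem. For part 4, the lower bounds apply to each realized bias even when the principal observes it, and the same three protocols attain them for every bias. ∎

Two examples illustrate these costs.

**A binary state with graded actions.** Let the state be binary and the signals conditionally independent, as in Xu (2024), but let the signals be continuous as in Section 2. Scale them so that $s+x$ is the posterior log-odds.

There are actions $0,\dots,q$. The principal switches from $a-1$ to $a$ at log-odds $t_a$, where $t_1<\dots<t_q$ and only these two actions are optimal at $t_a$. The agent switches at $t_a-\varepsilon\beta_a+o(\varepsilon)$. Suppose $t_a-s$ is interior to $X$ for all $a$ and $s$. Then Assumptions 1 and 2 hold.

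Let $\rho_a>0$ be the slope of $u_a-u_{a-1}$ in log-odds at $t_a$, and put $w_a(s)=\rho_af(s,t_a-s)$. At a regular marginal point, the plan reveals $x$, so $T_{\rm af}=\mathcal H$. Therefore
$$\|b\|^2=\|\Pi_{\rm af}b\|^2=\int\sum_aw_a\beta_a^2\,ds,\qquad\|\Pi_{\rm all}b\|^2=\int\frac{(\sum_aw_a\beta_a)^2}{\sum_aw_a}\,ds.$$

With two actions, the three expressions coincide, and no protocol improves on full disclosure and delegation at second order. With three or more actions, persuasion and delegation still gain nothing at this order. Asking first, however, removes the weighted variance of the $\beta_a$. Consider a social worker who chooses among dismissing, monitoring and investigating, and who is too fond of monitoring. He moves his two cutoffs in opposite directions. If he reports first, the two distortions offset each other, and the principal pays only for their weighted mean.

**Separating the three classes.** Take two actions. Let $s\in[-1,1]^2$ and $x\in[-3,3]\times[-1,1]^2$ be independent and uniform, and let
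$$u_{01}=x_1+s_1+s_2x_2,\qquad b_{01}=\beta_0+\beta_1x_2+\beta_2(3x_2^2-1)+\beta_3x_3.$$
Assumptions 1 and 2 hold. The measure $\omega$ is $1/6$ times the uniform distribution of $(s,x_2,x_3)$. The space $T_{\rm af}$ consists of the functions of $(s,x_2)$, and $T_{\rm all}$ consists of those that are affine in $x_2$. The four terms of $b_{01}$ are orthogonal given $s$, so
$$\frac{12L_{\rm all}}{\varepsilon^2}\to\beta_0^2+\frac{\beta_1^2}3,\qquad\frac{12(L_{\rm af}-L_{\rm all})}{\varepsilon^2}\to\frac{4\beta_2^2}5,\qquad\frac{12(L_{\rm tr}-L_{\rm af})}{\varepsilon^2}\to\frac{\beta_3^2}3.$$
These three limits can be any nonnegative numbers. In particular, even with two actions, the best combination of persuasion and delegation can lose an arbitrarily large multiple of what asking first loses.

## 8 Discussion and Future Work

Under our smoothness and identification conditions, the second-order cost of a bias is the squared length of the part that can be confused with private information. No protocol removes that part, and asking the agent first removes the rest. The difficulty of telling bias from information thus determines the size of the loss, but the designer does not have to resolve it in order to choose a protocol.

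The results have three main limits. They are expansions in the size of the bias, with no rate for the remainder, and they do not describe optimal protocols for large biases. They take as given a first-best rule $a^*(s,x)$ and a language in which the agent can report $s$. With several agents, they provide one good equilibrium and do not exclude others. Natural next steps are to find explicit error bounds, to learn $a^*$ from strategically reported data, and to test whether the gain from asking first tracks the difference between the two projections.

## Appendix A: Proof of Lemma 1

By Assumption 1, each compact set $M_{aa'}$ has a finite cover by bounded open boxes, on each of which one $s$-partial and one $x$-partial of $u_{aa'}$ stay away from zero. We fix $s$; the argument with $x$ fixed is the same. In a given box, write $\partial$ for the distinguished $x$-partial and $w$ for the remaining coordinates of $x$.

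(i) By compactness, for all small $t$, the boxes cover the points of $S\times X$ at which both $a$ and $a'$ are within $t$ of $\max u$. On each line of constant $w$ in a box, the set $\{|u_{aa'}|\le t\}$ has length at most $Ct$. Integrate over $w$ and sum over boxes and pairs. For larger $t$, the bound holds after increasing $C$.

Within a box, the slice of the margin is a graph over $w$, and its measure in (2) is $f\,dw/|\partial u_{aa'}|$. Its mass is therefore bounded.

(ii) By (2), for almost every $s$, $H^{p-1}$-almost every point of the slice is regular. Fix such an $s$ and an ordered pair $(a,a')$ of distinct actions. Let $E_n$ be the set of $x$ at which $a^*=a$ and $\alpha_n$ selects $a'$. On $E_n$, we have $-Ct_n\le u_{aa'}\le0$, and every limit point of a sequence $x_n\in E_n$ lies in the slice of $M_{aa'}$.

Use a continuous partition of unity near $M_{aa'}$, with each cutoff compactly supported in one box. In that box, replace the distinguished coordinate by $\tau=-u_{aa'}/t_n$. Then
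$$dx=\frac{t_n\,d\tau\,dw}{|\partial u_{aa'}|},$$
and $\tau\in[0,C]$ on $E_n$.

For almost every $w$, one of two cases occurs. In the first, the line through $w$ has no point of $M_{aa'}$ in the support of the cutoff, and it contributes nothing for large $n$. In the second, it has exactly one such point $x_0$, and this point is regular. Near $x_0$, only $a$ and $a'$ compete, so the indicator of $E_n$ converges to $\mathbf 1\{0<\tau<k_{aa'}(x_0)\}$ for almost every $\tau$.

On $E_n$, we have $\psi\cdot\Delta_n=\psi_{aa'}$ and $-u\cdot\Delta_n=t_n\tau$. Write $\omega^s_{aa'}$ for the slice measure. Dominated convergence gives
$$\frac1{t_n}\int_{E_n}\psi\cdot\Delta_n\,f\,dx\to\int\psi_{aa'}\,(k_{aa'})_+\,d\omega^s_{aa'},$$
$$-\frac1{t_n^2}\int_{E_n}u\cdot\Delta_n\,f\,dx\to\frac12\int(k_{aa'})_+^2\,d\omega^s_{aa'}.$$
Adding the contributions of $(a,a')$ and $(a',a)$, and summing over pairs, proves both expansions. ∎
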